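# Finding the K best integer flows from an optimal flow in Õ(nm + Kn) expected time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Las Vegas algorithm that lists the K cheapest integer flows in a network with n nodes, m arcs, finite integer capacities and real costs. Given one optimal flow, it runs in Õ(nm + Kn) expected time. Here Õ hides a fixed power of log(mK), and each flow is reported by the arcs on which it differs from the first. Earlier algorithms need an all pairs shortest path computation for every flow listed. More generally, n can be replaced by the size r of any given set of nodes that meets every arc, such as the smaller side of a transportation problem. The algorithm partitions the flows by fixing the arcs at one node at a time, in random order. Each subproblem keeps only the arcs that lie on its cheap residual cycles, and obtains them from its parent and siblings. A bound on the dimension of a cycle space shows that this takes Õ(r) time per flow.

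## 1 Introduction.

We consider the problem of listing, in order of cost, the K best integer flows in a network with n nodes and m arcs. Its best known special case is the ranking of assignments. Murty [12] solved that case by partitioning the solution space, and Lawler [10] generalized his method. Chegireddy and Hamacher [5] ranked assignments in O(Kn³) time. Orlin and Sedeño-Noda [13] found a Minimum Length Directed Cycle (MLDC) in O(nm) time, and observed that the K best assignments can then be found in O(Knm) time.

For general integer flows, Hamacher [8] obtained a bound of O(Km(m + n log n)), once an optimal flow is known. Sedeño-Noda and Espino-Martín [14] reduced the space. Könen, Schmidt and Spisla [9] reduced the work to O(K) all pairs shortest path computations, which take O(K(nm + n² log n)) time. All pairs shortest paths can now be found in slightly subcubic time [3], but this approach still spends at least quadratic time on each flow. Eppstein [7] surveys the area.

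There is a reason to expect a high price per flow. A second best flow differs from an optimal flow by an MLDC of the residual network, and each new flow has a different residual network. It thus appears that K separate MLDC problems must be solved.

We show that this price need only be paid once. Let R be a set of r nodes that meets every arc; R = V is always allowed. **Given an optimal flow, the K best integer flows can be listed in Õ(r(m + K)) expected time** (Theorem 4.2). The first flow is written in full, and each later flow is written as its difference from the first. The output is always correct, and the number of operations does not depend on the magnitudes of the costs or capacities.

Up to logarithmic factors, the first m flows therefore cost no more than one run of the MLDC algorithm of [13]. Each further flow costs Õ(r), although a flow has m coordinates. This cost per flow is nearly optimal for any algorithm that writes down differences between flows (Section 4.5). The hidden factor is a power of log(mK), so the result is of most interest when K is not exponentially large.

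Several ingredients are known. The partition is that of Murty and Lawler. Deleting useless arcs to amortize an enumeration is due to Uno [17], for unweighted matchings. The analysis of a random order is in the spirit of Seidel [15], and ties are broken by a variant of the isolation lemma [11]. Describing cheap walks through shortest path trees is standard for K shortest paths [6], and Bernstein [4] bisects a path to approximate replacement paths. Bounds in terms of the smaller side of a bipartite network appear in [2]. The main new steps are Lemma 4.4, which lets a subproblem avoid its own MLDC computation, and Lemma 3.2, which handles cycles that carry many units of flow.

Section 2 gives definitions and prepares the network. Section 3 analyzes the random partition. Section 4 presents the algorithm, its consequences and an example. Section 5 concludes.

## 2 The K best flow problem: initial results.

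Let G = (V, A) be a connected directed network without loops. Parallel arcs are allowed. Each arc has a real cost and finite integer lower and upper bounds, and each node has an integer supply. A *flow* is a feasible integer flow. We must list K distinct flows in nondecreasing order of cost, so that no omitted flow is cheaper than a listed one. If there are fewer than K flows, we list them all.

Let L = ⌈log₂(2mK)⌉. The notation Õ hides a fixed power of L. Costs and capacities are only added, subtracted and compared, at unit cost. Since R meets every arc, a simple path or cycle of G has at most 2r arcs.

A *box* is a set of flows obtained by tightening some bounds. The *residual network* of a flow x in a box has a forward copy of arc e, of cost c_e, if x_e is below its upper bound. It has a backward copy, of cost −c_e, if x_e is above its lower bound.

We identify a walk with the vector that counts its forward minus its backward traversals of each arc. A *cycle* is a nonempty closed walk that repeats no node and does not use both copies of an arc. Potentials π are *feasible* on a set of arcs if every residual copy (u, v) of these arcs has reduced cost c(u, v) + π(u) − π(v) ≥ 0.

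The first lemma is the standard flow decomposition [1]. Independence holds because each step of the decomposition empties an arc.

**LEMMA 2.1.** *Every integer circulation f equals λ₁Z₁ + … + λ_sZ_s, where the λ_i are positive integers and the Z_i are linearly independent cycle vectors. Each Z_i agrees in sign with f on all of its arcs.*

Suppose that y is a cheapest flow in a box F, with residual network D. Then no cycle of D is negative, and we obtain two facts.

- **(D1)** If x ∈ F, then x − y decomposes into cycles Z of D with c(y + Z) ≤ c(x).
- **(D2)** A closed walk W of D decomposes into cycles Z of D with c(Z) ≤ c(W).

### 2.1 Preparing the network.

Call an arc *free* if the given optimal flow lies strictly between its bounds. A cycle of free arcs has cost zero. By pushing flow around such cycles, we obtain an optimal flow whose free arcs form a forest. We then compute feasible potentials by the Bellman–Ford algorithm. Both steps take O(rm) time, since paths have at most 2r arcs.

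From now on, flows are measured relative to this optimal flow, so they are circulations and 0 is optimal. We delete arcs whose bounds are equal and reverse arcs that are at their upper bound. Every non-free arc then has lower bound 0.

Assign each non-free arc to one of its endpoints in R. For v ∈ R, take the arcs assigned to v that leave v, and make them the leaf arcs of a balanced binary tree directed away from v. The other arcs of the tree are new, with cost 0, lower bound 0 and no upper bound. The tree hangs from v by a single *top* arc. Each non-leaf arc carries the sum of the flows on its two child arcs, and each top-to-leaf path has at most L arcs.

Treat the assigned arcs that enter v symmetrically. The new nodes receive the potential of v. Flows in the new network correspond one-to-one to the original flows. The arcs of each tree form a *group*.

A free arc is *pendant* if it has an endpoint outside R that meets no other free arc. Each remaining free arc is a group by itself, and is the top arc of that group. These arcs form a forest in which every node outside R has degree at least 2, and no two such nodes are adjacent. Hence there are at most 2r of them.

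The number T of groups thus satisfies T ≤ min(4r, m). We assume T ≥ 1, since otherwise there is only one flow.

### 2.2 Breaking ties.

Replace each cost c_e by the pair (c_e, ξ_e), and compare pairs lexicographically. For an original non-free arc, ξ_e is an independent uniform integer in [1, 8m(K+1)⁴]. For all other arcs, ξ_e = 0. The potentials remain feasible, and every residual cycle of the zero flow now has positive cost. A ranking for the new costs is also a ranking for the old costs.

Let τ* be the (K+1)-st smallest cost of a flow, counted with multiplicity. Set τ* = ∞ if there are at most K flows. A flow is *elite* if its cost is less than τ*. There are at most K elite flows. The algorithm does not know τ*.

**LEMMA 2.2.** *With probability at least 7/8, the flows of cost at most τ\* have distinct costs. In that case the elite flows are exactly the flows to be listed.*

*Proof.* Let c(x) ≤ τ*, and let e be an original non-free arc. At most K flows are strictly cheaper than x. The partial sums of a decomposition of x give at least x_e such flows, so 0 ≤ x_e ≤ K.

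Fix every random value except ξ_e. Among flows with x_e = a, the quantity c(x) − (0, aξ_e) does not depend on ξ_e. If c(x) ≤ τ*, then it takes one of its K + 1 smallest values. This leaves at most (K+1)² pairs consisting of a and a value. Two pairs with different a give equal costs for at most one choice of ξ_e.

So two flows of cost at most τ* that differ on e are tied with probability at most 1/(8m). Distinct flows differ on some such arc e, because the free arcs form a forest. ∎

**LEMMA 2.3.**

1. *If y is a cheapest flow in a box containing an elite flow x, then x − y decomposes as in Lemma 2.1 with s ≤ L.*
2. *An elite flow is nonzero on at most L² arcs of each group.*
3. *A circulation is nonzero on no more pendant arcs than grouped arcs. Hence two elite flows that differ in g groups differ on at most 4L²g arcs.*

*Proof.* (1) Adding a subset of Z₁, …, Z_s to y gives an elite flow. These 2^s flows are distinct, so 2^s ≤ K.

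(2) Apply (1) with y = 0 in the network without the trees. Each cycle traverses non-free arcs forward, so it uses at most one leaf of each tree. Thus each tree has at most L nonzero leaves and at most L² nonzero arcs.

(3) If a pendant arc is nonzero, then so is another arc at its endpoint outside R. That arc is grouped, and it has only one endpoint in V ∖ R. The second claim now follows from (2). ∎

## 3 Partitioning the flows in a random order.

Put the groups in a uniformly random order. Number the arcs group by group, with parents before children inside a tree. The pendant arcs come last. Let pos(e) be the position of the group of e, with pos(e) = T + 1 for pendant arcs. The *first arc* of a cycle is its residual arc of lowest number.

We define a *partition tree* whose vertices are the flows. Each flow y is a cheapest flow in a box F(y), and D(y) denotes its residual network in that box. The root is 0, with the original bounds.

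Let α be a copy in D(y) of an arc e. Consider the flows of F(y) that agree with y on all arcs before e and differ from y on e in the direction of α. As α varies, these boxes partition F(y) ∖ {y}.

If such a box is nonempty, then by (D1) it has a cheapest flow x = y + C, where C is a cheapest cycle of D(y) with first arc α. We make x a child of y and call this box F(x). We write C(x) = C, α(x) = α, e(x) = e and t(x) = pos(e). For the root, t(0) = 1.

In F(x), the arcs before e(x) are fixed, e(x) can move only in the direction of α(x), and all later arcs have their original bounds.

By Lemma 2.3(3), a first arc is never pendant. Moreover, a first arc of a cycle of D(y) is either a top arc or has a parent arc on which y is positive. Otherwise its parent stays at 0, and nonnegativity keeps it at 0 too. We call the residual arcs that meet this condition *candidates*. Set

Λ = 6L², H = 12L³T, Γ = 12L²Λ.

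If y has at most L² nonzero arcs per group, then it has at most Λ candidates per group, and at most ΛT ≤ H children. Note that H = Õ(r).

A child x of y *continues* y if α(x) = α(y). Every other flow, including the root, starts a *chain*, which consists of that flow and its successive continuations. The chain of the root has *generation* 0. A chain started by a child of a flow of generation g has generation g + 1.

**LEMMA 3.1.** *Suppose that the event of Lemma 2.2 holds. With probability at least 3/4, both of the following are true.*

1. *Two elite flows whose first difference is in the t-th group differ on at most H/t arcs.*
2. *Every elite flow has generation at most Γ.*

*Proof.* Suppose that two elite flows differ in g groups. They agree on the first ⌈2LT/g⌉ groups with probability at most e^{−2L} ≤ 1/(4K²). So, with probability at least 7/8, every pair of elite flows satisfies

gt ≤ 3LT,  (3.1)

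where t is the position of its first difference. Lemma 2.3(3) now gives (1).

Fix an elite flow x. Let y_t be the cheapest flow that agrees with x on the first t groups. It is elite, and therefore unique. Call t *critical* if y_{t−1} differs from x in the t-th group.

We claim that t(z) is critical for every non-root flow z on the tree path to x. Take the first such z with t(z) = t, and let y be its parent. Since x ∈ F(z), the flow y agrees with x on the first t − 1 groups and differs from it in group t. The box F(y) contains x and tightens bounds only in the first t − 1 groups. Hence y = y_{t−1}, which proves the claim.

Different chains on this path have different arcs e(z). Each such arc is a top arc or has a parent arc on which x is positive. Thus the generation of x is at most Λ times the number of critical positions.

Let g_t be the number of groups in which y_{t−1} differs from x. It is determined by the first t − 1 groups of the order. Let N count the critical t with g_t ≤ 3LT/t. When (3.1) holds, N counts all critical positions.

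Given the first t − 1 groups, t is counted with probability at most 3LT/(t(T − t + 1)). These bounds sum to at most 6L(1 + ln T) ≤ 6L². Therefore E[2^N] ≤ exp(6L²) ≤ 2^{9L²}, and

Pr(N > 12L²) ≤ 2^{−3L²} ≤ 1/(8K).

A union bound over x completes the proof. ∎

We call the random choices *good* if the events of Lemmas 2.2 and 3.1 hold. This has probability at least 5/8.

With large capacities a chain can be long, so the tree need not be shallow. We show that there is little work to do far along a chain.

Let ω(y) be the number of elite flows in F(y) that differ from y by at most 2 on every arc. *Round* (g, j) is the set of j-th members of the chains of generation g. Put K_j = 6LK/j.

**LEMMA 3.2.** *The sum of ω(y) over round (g, j) is at most K_j.*

*Proof.* Let y be the j-th member of a chain that starts at z, and let k be the number of elite flows in F(z). The boxes F(z) for different chains of one generation are disjoint. It therefore suffices to prove that ω(y) ≤ 6Lk/j. This is clear if j ≤ 6L or if y is not elite.

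Otherwise, y and z differ by j − 1 on the arc e = e(z). By Lemma 2.3(1), the decomposition of y − z contains a cycle Z through e with multiplicity λ ≥ (j − 1)/L.

Let x be counted by ω(y), and let 0 ≤ i ≤ λ − 2. On every arc, x − iZ lies between z and x, so it belongs to F(z). It is elite because c(Z) ≥ 0.

The value x_e is one of three numbers, since F(y) lets e move in only one direction. Thus each flow arises from at most three pairs (x, i), and (λ − 1)ω(y) ≤ 3k. Finally, λ − 1 ≥ j/(2L). ∎

Let ν(x) be the number of elite flows among x and the flows x + Z, where Z is a cycle of D(x). The boxes of the children of y are disjoint, so

ν(y) ≤ ω(y) and Σ_{x child of y} ν(x) ≤ ω(y).  (3.2)

## 4 Expanding the partition tree in Õ(r) time per flow.

### 4.1 Keys and the threshold.

The algorithm keeps a threshold τ, which starts at ∞ and never increases. A flow is *short* if its cost is less than τ. A cycle Z of D(x) is short if x + Z is short.

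Stored items have *keys*, and the key of a flow is its cost. An item whose key is at least τ is discarded when it is next encountered.

The threshold is lowered whenever a collection of items becomes too large. Figure 1 gives the procedure. Each measure of size that we use is nondecreasing as items are added.

```
Procedure Trim(items, size, B)
  if the items with key < τ have size greater than B then
    τ := the least key κ such that the items with key ≤ κ
         have size greater than B;
```
Figure 1. The procedure for lowering the threshold.

After Trim, the remaining items have size at most B. Call a change of τ *safe* if it preserves τ ≥ τ*. Trim is safe whenever the items with key less than τ* have size at most B.

Our sizes are weighted counts or sums of cyclomatic numbers. Trim thus takes near-linear time, using sorting and union-find. All sparse data are kept in balanced search trees.

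Throughout, p ranges over the powers of two in [1, T]. There are at most L of them. Let D_p(x) be the restriction of D(x) to arcs with pos(e) ≥ p. Consider a list of distinct arcs with keys.

- The list is *sound* for D_p(x) if each arc with key κ lies on a cycle Z of D_p(x) with c(x + Z) ≤ κ.
- The list *covers* a cycle Z if it contains every arc of Z with key at most c(x + Z).

A flow x is *prepared* if it has at most L² nonzero arcs per group and we have the following data:

- its nonzero entries and α(x);
- for each p, a list S_p(x) that is sound for D_p(x) and covers every short cycle of D_p(x);
- potentials π_x that are feasible for D(x) on the arcs of these lists.

Lowering τ preserves these properties.

**LEMMA 4.1.** *If the choices are good, a list that is sound for D_p(x) has at most ν(x)H / max(p, t(x)) arcs with key less than τ\*.*

*Proof.* Each such arc lies on a cycle Z of D_p(x) for which x and x + Z are elite. These two flows agree on all groups before position max(p, t(x)). Apply Lemma 3.1(1) to each of the at most ν(x) cycles. ∎

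Let D be a subnetwork of D(x) with feasible potentials, and let s and s′ be nodes. The *value* of a walk is c(x) plus its reduced cost. The *(s, s′)-key* of an arc is the least value of a walk from s to s′ in D that uses the arc. Two runs of Dijkstra's algorithm compute all of these keys.

**LEMMA 4.2.** *Every real circulation on the arcs with (s, s′)-key at most κ, with entries of any sign, is a linear combination of differences of s–s′ walks of value at most κ.*

*Proof.* Let A_u be a shortest path from s to u, and let B_u be a shortest path from u to s′. For each arc with key at most κ, choose a copy β = (u, v) that attains the key. Both A_u + β + B_v and A_v + B_v have value at most κ. Their difference is A_u + β − A_v.

Write the circulation as f = Σ f_β β. By conservation, f = Σ f_β (A_u + β − A_v). ∎

```
Procedure Cycles(x, D, s)
  compute the (s, s)-keys in D;
  give each arc, as its new key, the least κ such that it lies on an
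    undirected cycle of arcs with (s, s)-key ≤ κ (∞ if there is none);
  return the arcs with their new keys;
```
Figure 2. The procedure for listing arcs of cheap cycles.

For the second step, take a minimum spanning forest with respect to the keys. A non-forest arc keeps its key. A forest arc receives the least key of a non-forest arc whose fundamental cycle contains it. This takes near-linear time [16].

**LEMMA 4.3.** *If D is a subnetwork of D_p(x), then Cycles(x, D, s) returns a list that is sound for D_p(x) and covers every short cycle of D through s.*

*Proof.* A cycle Z through s shows that both keys of each of its arcs are at most c(x + Z).

Conversely, suppose that e receives a finite key κ. It is nonzero in a circulation on the arcs with (s, s)-key at most κ. By Lemma 4.2, it is nonzero in the vector of some closed walk of value at most κ. Now apply (D2). ∎

### 4.2 Processing one round.

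Let Y be a set of prepared flows from round (g, j), where j ≤ 6LK. We find and prepare their short children in three steps. All flows of Y complete a step before the next step begins. Claims about safety assume good choices. All other claims hold for any choices.

**Step 1: finding the children.** Trim the lists so that

Σ_{y∈Y} Σ_p p·|S_p(y)| ≤ LHK_j.  (4.1)

This is safe by Lemma 4.1, (3.2) and Lemma 3.2.

Consider y ∈ Y and a candidate α on an arc e ∈ S_p(y), where p ≤ pos(e) < 2p. Let E be the set of arcs of S_p(y) numbered e or later. Run Dijkstra's algorithm in D(y) on E ∖ {e}, from the head of α to its tail. If the child x for α is short, this finds it, because S_p(y) covers C(x).

At most Λp candidates use S_p(y). By (4.1), the total time, and the total size of the sets E, are Õ(HK_j).

Trim the children so that at most K_j remain. This is safe by (3.2) and Lemma 3.2. Write down each remaining child x. If x has more than L² nonzero arcs in a group, or if t(x)·|C(x)| > H, set τ = min(τ, c(x)). This is safe by Lemmas 2.3(2) and 3.1(1).

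Put E(x) = E. Let d be the reduced distances from the head of α, and let δ be the distance of its tail. Set π_x = π_y + min(d, δ).

All arcs of the network just searched still have nonnegative reduced cost, and the arcs of the path have reduced cost zero. The reduced cost of α increases by δ, and the reverse of α is not in D(x). So π_x is feasible for D(x) on E(x).

We will use the following fact:

Every short cycle of D(x) lies in E(x).  (4.2)

Indeed, let Z be such a cycle. By (D1), x + Z − y decomposes into short cycles of D(y) that use only arcs numbered e or later. These lie in E(x), and every arc of Z belongs to one of them or to C(x).

**Step 2: cycles that meet C(x).** Reverse the path C(x) − α(x). This gives a path Q = q₀, q₁, …, q_ℓ in D(x). Its arcs have reduced cost zero, and it contains all nodes of C(x). Write Q[a, b] for its part from q_a to q_b, and put Q[a, b] = −Q[b, a] when a > b.

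We would like to call Cycles from each q_i after deleting q₀, …, q_{i−1}. We cannot afford to search all of E(x) each time, so we first shrink the networks by bisecting Q.

For an interval I = [h, k], take D(x) on E(x), delete q₀, …, q_{h−1}, and consider the (q_h, q_k)-keys. Let μ(I) be the cyclomatic number of the undirected graph formed by the arcs with key less than τ*.

**LEMMA 4.4.** *Let y be the parent of x. For any b disjoint intervals I₁, …, I_b,*

μ(I₁) + … + μ(I_b) ≤ b·ν(x) + ν(y).

*Proof.* A *bypass* is a simple path P in D(x) on E(x), from q_a to q_{a′} with a < a′, that has value less than τ*, no interior node on Q, and no arc of Q.

For a bypass P, the vector P − Q[a, a′] is a cycle of D(y). Indeed, the reverse of Q is part of C(x), the arc α(x) is in D(y), and the arcs of E(x) outside C(x) have the same copies in D(x) as in D(y).

The cost of this cycle is the reduced cost of P. Since c(y) ≤ c(x), adding it to y gives an elite flow. The cycle determines P, so there are at most ν(y) bypasses.

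Fix I = [h, k]. Let 𝓛 be the linear span of:

- the cycles Z of D(x) with x + Z elite;
- the vectors P − Q[a, a′], where P is a bypass starting at q_a with a ∈ I.

By (D2), 𝓛 contains every closed walk of D(x) of value less than τ*.

Let W be a walk from q_h to q_k of value less than τ* that avoids q₀, …, q_{h−1}. We claim that W − Q[h, k] ∈ 𝓛. Cut W at each visit to Q. By telescoping, it suffices to show that P − Q[a, a′] ∈ 𝓛 for each piece P from q_a to q_{a′}. Note that a ≥ h. There are three cases.

- *a ≥ a′.* Then P + Q[a′, a] is a closed walk of value less than τ*.
- *a < a′ and a ≤ k.* If P is an arc of Q, the vector is zero. Otherwise P is a bypass starting in I, plus closed walks of value less than τ*.
- *k < a < a′.* Let W′ be the part of W after P. Both Q[k, a] + P + W′ and Q[k, a′] + W′ are closed walks of value less than τ*. Their difference is P − Q[a, a′].

This proves the claim. By Lemma 4.2, μ(I) ≤ dim 𝓛. This is at most ν(x) plus the number of bypasses that start in I. Each bypass starts in at most one of the intervals, and the lemma follows. ∎

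We now describe the bisection. Level 0 has the single interval [0, ℓ] for each child x. Each later level halves every interval with more than one element, and keeps the others. Since |C(x)| ≤ H, there are O(log H) levels. At each level we do the following for all children together.

1. For each interval I = [h, k], take the network stored for its parent interval. At level 0, take D(x) on E(x). Delete the nodes of Q before q_h, and compute the (q_h, q_k)-keys.
2. Trim the arcs so that the cyclomatic numbers of all these networks sum to at most 2HK_j.
3. Compress each network and store it. Repeatedly delete a node of degree at most 1, or merge the two arcs at a node of degree 2, but never remove q_h, …, q_k.

Degrees refer to the underlying undirected graph. A merged arc can be traversed in a direction if both of its parts can. It stores its reduced cost, the least position of its parts, and pointers to them.

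A walk in a stored network expands to a walk of D(x) with the same value. So the arcs with key less than τ* have cyclomatic number at most μ(I). Each child has at most H intervals on a level, and each y has at most H children. By Lemma 4.4, (3.2) and Lemma 3.2,

Σ μ(I) ≤ Σ_{y∈Y} Σ_{x child of y} (Hν(x) + ν(y)) ≤ 2HK_j.

The trim is therefore safe.

After the trim, the network of I for a short child is connected and contains Q[h, k]. After compression, all its other nodes have degree at least 3. If its cyclomatic number is μ, it thus has at most 3(μ + |I|) arcs. Hence each level stores O(HK_j) arcs, and the whole bisection takes Õ(HK_j) time.

At the last level, for each interval [i, i] and each p, call Cycles from q_i on the stored arcs of position at least p. Pass the resulting keys from merged arcs to their parts, in reverse order of creation, keeping the least key of each arc. Call the resulting list N_p(x). This also takes Õ(HK_j) time.

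**LEMMA 4.5.** *The list N_p(x) is sound for D_p(x). It covers every short cycle of D_p(x) that has a node on C(x).*

*Proof.* Soundness follows from Lemma 4.3.

Let Z be such a cycle, and let i be the least index with q_i on Z. We show by induction on the level that Z lies in the stored network of every interval [h, k] that contains i. It lies in E(x) by (4.2).

No node of Z is among the deleted nodes q₀, …, q_{h−1}. The walk Q[h, i] + Z + Q[i, k] gives each arc of Z a key at most c(x + Z), so these arcs survive the trim. Compression preserves cycles.

Thus Z reaches the network of [i, i], where Lemma 4.3 applies. ∎

**Step 3: cycles that avoid C(x).** Trim the lists N₁(x) so that Σ_x t(x)·|N₁(x)| ≤ HK_j. This is safe by Lemma 4.1, (3.2) and Lemma 3.2. Let U(x) be the set of arcs in C(x) or in N₁(x).

For each pair of siblings x, x′ with e(x) < e(x′), take D(x) on U(x′) and delete the nodes of C(x). On the remaining arcs, D(x) coincides with D(y), where y is the parent. So π_y is feasible there.

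If the tail of α(x′) remains, call Cycles for x from that node. Add the result to S_p(x) for every p ≤ t(x′). Finally, add N_p(x) to S_p(x), and keep the least key of each arc.

A child x′ has at most Λ·t(x′) earlier siblings. The time for this step is therefore

Õ( Σ_{x′} t(x′)·(|C(x′)| + |N₁(x′)|) ) = Õ(HK_j).

**LEMMA 4.6.** *After Step 3, every short child x is prepared.*

*Proof.* All arcs of U(x′) have position at least t(x′). So S_p(x) is sound by Lemmas 4.3 and 4.5. By (4.2), its arcs with key less than τ lie in E(x), where π_x is feasible.

It remains to cover a short cycle Z of D_p(x) that has no node on C(x). Such a cycle is also a cycle of D(y), and c(y + Z) ≤ c(x + Z) < τ. Its first arc α′ comes after e(x). Hence y has a short child x′ with α(x′) = α′, t(x′) ≥ p and y + Z ∈ F(x′).

By (D1), the vector (y + Z) − x′ = Z − C(x′) decomposes into short cycles of D(x′). Each of these has a node on C(x′). Otherwise it would use only arcs of Z, hence all arcs of Z, including the arc of α′, which lies on C(x′).

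By Lemma 4.5, these cycles lie in N₁(x′). Therefore Z lies in U(x′), and the call for the pair x, x′ covers it. ∎

Since HK_j = Õ(rK/j), we have proved the following.

**THEOREM 4.1.** *Given a set Y of prepared flows from round (g, j), with j ≤ 6LK, Steps 1–3 find and prepare all of their short children. The time is Õ(rK/j), plus time near-linear in the size of the input. If the choices are good, every change of τ is safe.*

### 4.3 The complete algorithm.

Figure 3 presents the algorithm.

```
Algorithm K-Best-Flows (Input: G, R, K and an optimal flow)
  prepare the network as in Section 2.1;
  repeat
    draw the values ξ and the order of the groups; τ := ∞;
    for each p, let S_p(0) be the union over v in R of
      Cycles(0, D_p(0), v), keeping the least key of each arc;
    for g = 0 to Γ do
      for j = 1 to 6LK do
        apply Steps 1–3 to the short flows found in round (g, j);
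    for each flow x found but not expanded do τ := min(τ, c(x));
  until τ = ∞ or at least K of the flows found are short;
  output the K cheapest flows found (all, if fewer), in order;
```
Figure 3. The algorithm for the K best flows.

**THEOREM 4.2.** *Consider a network with m arcs, finite integer bounds and real costs. Suppose that we are given an optimal integer flow and a set of r nodes that meets every arc. Algorithm K-Best-Flows lists the K best integer flows in Õ(r(m + K)) expected time. The output is always correct, and each flow after the first is given by the Õ(r) arcs on which it differs from the first. In particular, the expected time is Õ(nm + Kn).*

*Proof.* Every cycle of D(0) uses a non-free arc. Tree arcs have only forward copies in D(0), so the cycle passes through a node of R. By Lemma 4.3, the root is prepared correctly, and this takes Õ(rm) time.

Consider one pass of the repeat loop. Each prepared flow is input to at most one round, so the cost of reading it can be charged to its creation. By Theorem 4.1, the rounds take

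(Γ + 1) Σ_{j ≤ 6LK} Õ(rK/j) = Õ(rK)

time, whatever the random choices.

A child is never cheaper than its parent. By induction along the partition tree, every flow cheaper than the final τ has been found. The output is therefore correct whenever the loop stops.

Suppose that the choices are good. A flow that is left unexpanded while still short has generation Γ + 1, or is the j-th member of a chain with K_j < 1. By Lemmas 3.1 and 3.2, it is not elite. Hence all changes of τ are safe, and τ ≥ τ* at the end. By Lemma 2.2, the loop stops. The expected number of passes is at most 8/5.

Each output flow has at most L² nonzero arcs per group. By Lemma 2.3(3), it has at most 2TL² = Õ(r) nonzero arcs in all. ∎

### 4.4 Consequences.

**Transportation and assignment problems.** In a transportation problem we may take R to be the smaller side. The time per solution then depends only polylogarithmically on the larger side.

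Suppose next that n₁ rows must be assigned to distinct columns, with m allowed pairs. Join every column that occurs in a pair to a sink by an arc of capacity 1. The rows and the sink meet every arc, and n₁ shortest path augmentations find an optimal assignment. So the K best assignments can be computed from scratch, and written in full, in Õ(n₁(m + K)) expected time.

**Ranking without knowing K.** Run the algorithm with K = m, 2m, 4m, …, preparing the network only once. From the list for 2K, remove the flows already scheduled for output, and schedule the K cheapest of the rest. This continues a valid ranking even if ties are broken differently in different runs.

Spread the run for 2K over the output of the preceding batch, which has at least K/2 flows. Except with probability O(1/K²), the run needs O(log K) passes. Thus, with probability 1 − O(1/m²), the flows are output in order after Õ(rm) preprocessing, with delay r·log^{O(1)}(mi) before the i-th flow.

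### 4.5 An example.

Let K = 2^s with s ≥ 1. Take s directed cycles, each with b ≥ 2 arcs, that share one node and are otherwise disjoint. Let all supplies be zero, all bounds be [0, 1] and all costs be positive.

There are exactly K flows, and any two differ on at least b ≥ n/log₂ K arcs. An algorithm that reports each flow by its difference from any earlier flow therefore needs Ω(Kn/log K) time. For this form of output, the term Kn in Theorem 4.2 is optimal up to logarithmic factors.

The term nm is tied to the MLDC problem. Take a digraph with no negative cycle, with zero supplies and bounds [0, 1]. The zero flow is optimal, and the cost of the second flow is the length of an MLDC. Any improvement for K = 2 is thus an improvement for that problem.

## 5 Conclusions.

Given an optimal flow, the K best integer flows can be listed as differences in Õ(r(m + K)) expected time, where r ≤ n. The searches from all nodes of R are needed only at the root of the partition tree. Every other subproblem learns which arcs lie on its cheap cycles from its parent and its siblings.

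We have not tried to minimize the logarithmic factors, which are large, and we have not tested the algorithm in practice. Three questions remain. Can the same bound be achieved deterministically? Does it extend to matchings in nonbipartite graphs? If flows may be represented implicitly, can the time per flow be made polylogarithmic, as it is for K shortest paths [6]?
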